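# A Fourth-Root Law for the Bias of Multiplier Stabilization under Gaussian Right-Hand Sides

Claude

*Autonomous unpublished manuscript*

**Abstract** Multiplier stabilization subtracts $\frac{\beta}{2}\|\pi\|^2$ from the dual objective of a recourse problem, to make prices less volatile while keeping their mean nearly unchanged. We determine how far the mean can move. We consider two-stage linear programs with $m$ recourse equations, a dual feasible polytope inside the unit ball, and a right-hand side with an independent standard Gaussian component. For $0<\beta\le 1$, the worst-case bias of the expected price has order $\min\{m^{1/4}\beta,\beta^{1/2}\}$. One first-stage variable is enough to attain this order, whereas with a frozen first stage the bias is at most $\beta/5$. For large $m$ and sufficiently small $\beta$, the lower bound holds for every differentiable, 1-strongly convex regularizer fixed in advance. In a smaller range of $\beta$ it also holds, up to a factor of order $m^{-\epsilon}$, for programs of linear size. For the quadratic regularizer we further obtain the sharp orders of the mean-square error and of the largest increase and decrease of the price variance. The examples are built from concatenated codes.

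**Keywords** Multiplier stability · Dual regularization · Two-stage stochastic programming · Lower bounds · Gaussian width · Concatenated codes

**Mathematics Subject Classification** 90C15 · 90C05 · 90C31 · 90C46

## 1 Introduction and Motivation

In a two-stage stochastic linear program, the expected multiplier of the recourse equations is the marginal cost of the right-hand side, and it serves as a price signal. Lage, Sagastizábal and Solodov [1] stabilize this signal by penalizing the recourse equations, which regularizes the dual with a parameter $\beta>0$. They give conditions under which the resulting estimates converge to a minimal-norm multiplier as $\beta\to0$.

Their experiments use fixed positive values of $\beta$ and normally distributed right-hand sides. The aim there is to lower the variance of the prices without displacing their mean by much. The convergence theorem of [1] has no rate, and the effect on the variance is assessed numerically. This leaves the following question:

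*How far can stabilization displace the price signal, and can another penalty do better?*

We answer it for programs with $m$ recourse equations whose dual feasible prices lie in the unit ball and whose right-hand side has an independent standard Gaussian component. Let $\pi^0$ be the true multiplier and $\pi^\beta$ the stabilized one. For the quadratic penalty and $0<\beta\le1$, the suprema over all such programs satisfy

$$
\begin{aligned}
\sup\|\mathbb E\pi^\beta-\mathbb E\pi^0\|&\asymp\min\{m^{1/4}\beta,\ \beta^{1/2}\},\\
\sup\mathbb E\|\pi^\beta-\pi^0\|^2\ \asymp\ \sup(\operatorname{Var}\pi^0-\operatorname{Var}\pi^\beta)&\asymp\min\{m^{1/2}\beta,\ 1\},\\
\sup(\operatorname{Var}\pi^\beta-\operatorname{Var}\pi^0)&\asymp\beta .
\end{aligned}\tag{1}
$$

Here $\asymp$ means equality up to absolute constant factors, and $\operatorname{Var}\pi=\mathbb E\|\pi-\mathbb E\pi\|^2$ is the dispersion across scenarios. No condition number appears. In this model $\pi^0$ is unique, so (1) measures only the distortion caused by the penalty.

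The main result is the lower bound in the first line. With a frozen first stage the bias is at most $\beta/5$ in every dimension. We show that reoptimizing a single first-stage variable can raise it to order $m^{1/4}\beta$. For large $m$ and small enough $\beta$, this happens for every differentiable, 1-strongly convex regularizer chosen before the program. The exponent $1/4$ cannot be lowered even for recourse matrices with $O(m)$ nonzero entries.

For a deterministic linear program, a small regularization selects an exact solution [2,3]. González-Sanz and Nutz [4] express the threshold for this in terms of the vertices of the feasible set. The closest work to ours is by Friedlander, Kubal, Plan and Scott [5], who study one linear program with a standard Gaussian cost. Suppose that the gradient of the regularizer at each vertex is normal to the polytope and has norm at most one. They show that regularization then changes the solution with probability at most $\beta\sqrt m+\beta^2/2$ [5, Corollary 2.2]. Their bounds for general polytopes depend on the normal cones, and they suggest bounding the expected distance between the two solutions as further work. Friedlander [6] treats thresholds for $0/1$ polytopes under Gaussian perturbation of an arbitrary cost.

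The second line of (1) gives the expected-distance bound for every polytope in the unit ball and every mean, and shows that it is sharp. We know of no earlier counterpart of the first line, which rests on the coupling of scenarios through the first stage.

Section 2 proves the upper bounds. Section 3 constructs two distant sets of sign vectors whose best scores against a Gaussian vector almost tie. Section 4 turns these sets into two-stage programs and proves the lower bounds.

## 2 A Duality Perspective

We write $\|\cdot\|$ for the Euclidean norm, $\mathbb B$ for its unit ball, $e_i$ for the coordinate vectors, and $N_D(\pi)$ for the normal cone of $D$ at $\pi$. The standard normal density and distribution function are $\varphi$ and $\Phi$.

A *regularizer* is a differentiable function $\psi:\mathbb R^m\to\mathbb R$ such that $\psi-\frac12\|\cdot\|^2$ is convex. We set $\Lambda:=\max_{\mathbb B}\|\nabla\psi\|$. For $\beta\ge0$, consider

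$$
v_\beta:=\min_{x\in X}\ \langle c,x\rangle+\mathbb E\,Q_\beta(h-Tx),\qquad
Q_\beta(z):=\max_{\pi\in D}\{\langle\pi,z\rangle-\beta\psi(\pi)\},\tag{2}
$$

where $D:=\{\pi\in\mathbb R^m:W^\top\pi\le q\}$. For $\beta=0$ this is the usual two-stage program, since $Q_0(z)=\min\{\langle q,y\rangle:Wy=z,\ y\ge0\}$. For $\beta>0$ the recourse equation is replaced by the penalty $\beta\psi^*((z-Wy)/\beta)$, where $\psi^*$ is the conjugate of $\psi$. The method of [1] is the *quadratic case* $\psi=\frac12\|\cdot\|^2$, for which $\Lambda=1$.

We call the program *admissible* if:

- **(A1)** $D$ is nonempty and $D\subset\mathbb B$;
- **(A2)** $h=h_0+g$, where $g\sim N(0,I)$ and $h_0$ is integrable and independent of $g$;
- **(A3)** $X$ is a polyhedron, and the solution set of (2) for $\beta=0$ is nonempty and bounded.

Boundedness of $D$ amounts to complete recourse, and the unit scales are a normalization. If $D\subset R\mathbb B$ and $h=h_0+\sigma g$, then (1) applies with $\beta R/\sigma$ in place of $\beta$ and with prices measured in units of $R$. This covers every normal right-hand side with covariance at least $\sigma^2I$.

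Since $Q_\beta-Q_0$ is bounded, (2) has a solution $x_\beta$ for every $\beta\ge0$. Since $Q_0$ is Lipschitz, admissibility is preserved when a constant vector is added to $h$.

Let $p_\beta(z)$ be the maximizer in $Q_\beta(z)$. For $\beta=0$ it is unique for almost every $z$. The multiplier is $\pi^\beta:=p_\beta(h-Tx_\beta)$, and we study

$$
\delta:=\|\mathbb E\pi^\beta-\mathbb E\pi^0\|,\qquad
\rho^2:=\mathbb E\|\pi^\beta-\pi^0\|^2,\qquad V_\beta:=\operatorname{Var}\pi^\beta .
$$

The function $G_\beta(u):=\mathbb E\,Q_\beta(h+u)$ is convex and smooth. Gaussian integration by parts gives

$$
\nabla G_\beta(u)=\mathbb E\,p_\beta(h+u)=\mathbb E[Q_\beta(h+u)\,g],\qquad
\nabla^2G_\beta(u)=\mathbb E[p_\beta(h+u)\,g^\top].\tag{3}
$$

By (A1), $\nabla^2G_\beta\preceq I$. For a random vector $\pi$ with values in $D$, the dual objective is

$$
J_\beta(\pi):=\mathbb E[\langle\pi,h\rangle-\beta\psi(\pi)]+\inf_{x\in X}\langle c-T^\top\mathbb E\pi,x\rangle .
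$$

**Proposition 2.1 (Dual solutions)** *For an admissible program and $\beta\ge0$, the multiplier $\pi^\beta$ is the almost surely unique maximizer of $J_\beta$, and $J_\beta(\pi^\beta)=v_\beta$. Moreover, for every random vector $\pi$ with values in $D$:*

*(i) $v_\beta-J_\beta(\pi)\ge\frac\beta2\mathbb E\|\pi-\pi^\beta\|^2$;*

*(ii) $v_0-J_0(\pi)\ge\frac12\|\mathbb E\pi-\mathbb E\pi^0\|^2$.*

*Finally, if $v_\beta(u)$ denotes the optimal value with $h+u$ in place of $h$, then $\nabla v_\beta(0)=\mathbb E\pi^\beta$.*

*Proof* Put $z=h-Tx_\beta$. Taking $x=x_\beta$ in the infimum gives

$$
v_\beta-J_\beta(\pi)\ge\mathbb E\big[Q_\beta(z)-\langle\pi,z\rangle+\beta\psi(\pi)\big]\ge0.\tag{4}
$$

For $\pi=\pi^\beta$, the infimum is attained at $x_\beta$, by (3) and first-order optimality of $x_\beta$. Both inequalities are then equalities. The integrand in (4) vanishes only at $p_\beta(z)$, and it is at least $\frac\beta2\|\pi-p_\beta(z)\|^2$. This proves uniqueness and (i).

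For $\beta=0$ and any $u\in\mathbb R^m$,

$$
\mathbb E\langle\pi,z\rangle+\langle\mathbb E\pi,u\rangle\le G_0(u-Tx_0)\le\mathbb E\,Q_0(z)+\langle\mathbb E\pi^0,u\rangle+\tfrac12\|u\|^2 .
$$

Choosing $u=\mathbb E\pi-\mathbb E\pi^0$ and using (4) gives (ii).

The function $v_\beta(\cdot)$ is finite and convex. It lies below the smooth function $\langle c,x_\beta\rangle+G_\beta(\cdot-Tx_\beta)$ and touches it at $0$. It is therefore differentiable at $0$, with the same gradient. □

The dimension enters through the Gaussian width

$$
w:=\mathbb E\max_{\pi\in D}\langle\pi,g\rangle\le\sqrt m .
$$

The next proof combines two known tools. One is the characteristic equation of a Moreau-type envelope. The other is the estimate of the trace of a Gaussian-smoothed Hessian by the width, familiar from online optimization [7].

**Proposition 2.2 (Uniform expansion of the optimal value)** *For every admissible program, every regularizer and every $\beta>0$,*

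$$
0\le v_\beta-v_0+\beta\,\mathbb E\psi(\pi^0)\le\tfrac12\Lambda^2w\beta^2.\tag{5}
$$

*Proof* The left inequality is $v_\beta\ge J_\beta(\pi^0)$.

For $b>0$ we have $p_b(z)=p_1(z/b)$, and $p_1$ is monotone and 1-Lipschitz. Thus $(z,b)\mapsto p_b(z)$ is locally Lipschitz. The point $p=p_b(z)$ is characterized by $z-b\nabla\psi(p)\in N_D(p)$, so

$$
p_{b+s}\big(z+s\nabla\psi(p)\big)=p\qquad\text{for all }s>-b .
$$

At almost every $(z,b)$ we may differentiate at $s=0$. This gives $\partial_bp_b=-H\nabla\psi(p_b)$, where $H$ is the Jacobian of $p_b$ in $z$. By monotonicity, the symmetric part of $H$ is positive semidefinite. Hence

$$
0\le-\partial_b\psi(p_b)=\langle\nabla\psi(p_b),H\nabla\psi(p_b)\rangle\le\Lambda^2\operatorname{tr}H .
$$

Now let $z=h-Tx_0$, which has a density. Integration by parts gives $\mathbb E\operatorname{tr}H=\mathbb E\langle g,p_b(z)\rangle\le w$. Also $p_b(z)\to p_0(z)$ almost surely as $b\downarrow0$. Integrating in $b$ and using Tonelli's theorem, we obtain

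$$
\mathbb E[\psi(p_0(z))-\psi(p_b(z))]\le\Lambda^2wb .
$$

Since $\partial_bQ_b(z)=-\psi(p_b(z))$, it follows that

$$
\mathbb E[Q_\beta(z)-Q_0(z)+\beta\psi(p_0(z))]=\int_0^\beta\mathbb E[\psi(p_0(z))-\psi(p_b(z))]\,db\le\tfrac12\Lambda^2w\beta^2 .
$$

Together with $v_\beta\le\langle c,x_0\rangle+\mathbb E\,Q_\beta(z)$, this proves (5). □

Using (5) at both $\beta$ and $2\beta$ controls the prices without any estimate of $x_\beta-x_0$.

**Theorem 2.1 (Upper bounds)** *For every admissible program, every regularizer and every $\beta>0$,*

$$
\delta\le2\min\{\Lambda\sqrt w\,\beta,\ \sqrt{\Lambda\beta}\},\qquad\rho^2\le\Lambda^2w\beta .
$$

*In the quadratic case,*

$$
-8\sqrt m\,\beta\le V_\beta-V_0\le\beta\|\mathbb E\pi^0\|^2 ,
$$

*and if in addition $X$ is a single point, then $\delta\le\beta/5$.*

*Proof* Let $\ell:=v_0-J_0(\pi^\beta)$ and $d:=\mathbb E[\psi(\pi^0)-\psi(\pi^\beta)]$. For every $b>0$, Proposition 2.2 gives

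$$
bd-\ell=J_b(\pi^\beta)-J_b(\pi^0)\le v_b-v_0+b\,\mathbb E\psi(\pi^0)\le\tfrac12\Lambda^2wb^2.\tag{6}
$$

For $b=\beta$, the left side is at least $\frac\beta2\rho^2$, by Proposition 2.1(i). This proves the bound on $\rho^2$ and shows that $\ell\le\beta d$.

For $b=2\beta$, inequality (6) then gives $d\le2\Lambda^2w\beta$. We also have $d\le2\Lambda$, because $\psi$ is $\Lambda$-Lipschitz on $\mathbb B$. By Proposition 2.1(ii),

$$
\delta^2\le2\ell\le2\beta d,\tag{7}
$$

and both bounds on $\delta$ follow.

In the quadratic case,

$$
V_\beta-V_0=-2d+\|\mathbb E\pi^0\|^2-\|\mathbb E\pi^\beta\|^2 .
$$

By (7), this is at most $-\delta^2/\beta+2\|\mathbb E\pi^0\|\delta\le\beta\|\mathbb E\pi^0\|^2$. It is at least $-2d-2\delta\ge-4(w+\sqrt w)\beta\ge-8\sqrt m\,\beta$.

Finally, let $X=\{x\}$ and $z=h-Tx$. Since $0\le Q_0-Q_\beta\le\beta/2$, formula (3) gives, for every unit vector $e$,

$$
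\langle e,\mathbb E\pi^0-\mathbb E\pi^\beta\rangle=\mathbb E\big[(Q_0-Q_\beta)(z)\,\langle e,g\rangle\big]\le\frac{\beta}{2\sqrt{2\pi}}\le\frac\beta5 .\qquad\square
$$

## 3 A Coding Theory Perspective

To attain these bounds we need a polytope with distant vertices that are almost equally good for a typical Gaussian objective. This is a "multiple valleys" property in the sense of [8]. We obtain it from random codes, and we use concatenation [9] to keep the linear description short.

**Lemma 3.1 (Two codes that nearly tie)** *Let $a\ge20$ be an integer, and let $Y\in\mathbb R^a$ have identically distributed integrable coordinates. There are nonempty sets $\mathcal A_0,\mathcal A_1\subset\{0,1\}^a$ such that every word of $\mathcal A_0$ differs from every word of $\mathcal A_1$ in at least $a/4$ places, and*

$$
\mathbb E\Big|\max_{k\in\mathcal A_1}\langle k,Y\rangle-\max_{k\in\mathcal A_0}\langle k,Y\rangle\Big|\le32\,\mathbb E|Y_1| .\tag{8}
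$$

*Proof* Draw independent uniform words $k^1,k^2,\dots$, independently of $Y$. Set

$$
M_j:=\mathbb E\max_{i\le2^j}\langle k^i,Y\rangle,\qquad r:=\lceil a/16\rceil .
$$

We have $M_0=\frac a2\mathbb EY_1$ and $M_r\le a\,\mathbb E\max\{Y_1,0\}$. Hence $M_r-M_0\le\frac a2\mathbb E|Y_1|$, and some $j<r$ satisfies $M_{j+1}-M_j\le8\,\mathbb E|Y_1|$.

Let $\mathcal A_0$ consist of the first $2^j$ words and $\mathcal A_1$ of the next $2^j$. We use the identity $|s-t|=2\max\{s,t\}-s-t$. It shows that the left side of (8), averaged over the words, equals $2(M_{j+1}-M_j)\le16\,\mathbb E|Y_1|$. By Markov's inequality, (8) holds with probability at least $1/2$.

By Hoeffding's inequality, two independent words differ in fewer than $a/4$ places with probability at most $e^{-a/8}$. There are $4^j\le2^{a/8}$ pairs to consider. The distance condition therefore fails with probability at most $(2/e)^{a/8}<1/2$, and some choice of words has both properties. □

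For sets $\mathcal C_0,\mathcal C_1\subset\{-1,1\}^n$, define

$$
f_i(g):=\max_{u\in\mathcal C_i}\langle u,g\rangle,\qquad
P:=\operatorname{conv}\big((\mathcal C_0\times\{0\})\cup(\mathcal C_1\times\{1\})\big).
$$

The linear description below is an instance of the dynamic programming formulations of [10].

**Proposition 3.1 (Concatenation)** *Let $a\ge20$ and $L\ge1$ be integers, and let $n=a^L$. There are nonempty sets $\mathcal C_0,\mathcal C_1\subset\{-1,1\}^n$ such that:*

*(i) every vector of $\mathcal C_0$ differs from every vector of $\mathcal C_1$ in at least $4^{-L}n$ places;*

*(ii) $\mathbb E|f_1(g)-f_0(g)|\le2\cdot32^L$ for $g\sim N(0,I_n)$;*

*(iii) $P$ is a coordinate projection of a polytope described with $O(a2^an)$ variables, constraints and nonzero coefficients.*

*Proof* Start with $\mathcal C^0_0=\{-1\}$ and $\mathcal C^0_1=\{1\}$, for which (i) and (ii) hold with $L=0$. Suppose that $\mathcal C_0^l,\mathcal C_1^l$ have been constructed, with score functions $f_0^l,f_1^l$. Split a standard Gaussian vector of length $a^{l+1}$ into blocks $g^1,\dots,g^a$. Apply Lemma 3.1 to $Y_j=f^l_1(g^j)-f^l_0(g^j)$, obtaining $\mathcal A_0^l,\mathcal A_1^l$, and set

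$$
\mathcal C_i^{l+1}:=\bigcup_{k\in\mathcal A_i^l}\mathcal C^l_{k_1}\times\dots\times\mathcal C^l_{k_a}.
$$

The distance bound is multiplied by $a/4$. Moreover,

$$
f_i^{l+1}(g)=\sum_jf_0^l(g^j)+\max_{k\in\mathcal A_i^l}\langle k,Y\rangle ,
$$

so the bound on the expected score difference is multiplied by 32. This proves (i) and (ii).

For (iii), take the complete $a$-ary tree of height $L$, and give each node two variables $s_0,s_1\ge0$. At leaf $j$, impose $u_j=s_1-s_0$. At a node of height $l+1$, introduce weights $\omega_k\ge0$ for $k\in\mathcal A_0^l\cup\mathcal A_1^l$. With $s_i^j$ denoting the variables of its $j$-th child, impose

$$
s_i=\sum_{k\in\mathcal A_i^l}\omega_k,\qquad s_i^j=\sum_{k:\,k_j=i}\omega_k\qquad(i=0,1;\ j=1,\dots,a).
$$

We claim that the feasible triples $(s_0,s_1,u)$ of a subtree of height $l$ are exactly those with

$$
u\in s_0\operatorname{conv}\mathcal C_0^l+s_1\operatorname{conv}\mathcal C_1^l .
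$$

The feasible triples form a convex cone containing $(1-i,i,u)$ for each $u\in\mathcal C^l_i$, which gives one inclusion. The other is clear at the leaves. At height $l+1$, write the $j$-th block of $u$, by induction, as $s_0^j\bar u_0^j+s_1^j\bar u_1^j$ with $\bar u^j_i\in\operatorname{conv}\mathcal C^l_i$. Then

$$
u=\sum_k\omega_k(\bar u^1_{k_1},\dots,\bar u^a_{k_a}),
$$

and the vector indexed by $k\in\mathcal A_i^l$ lies in $\operatorname{conv}\mathcal C_i^{l+1}$. This proves the claim.

Adding $s_0+s_1=1$ at the root bounds all variables. The projection onto $u$ and the root variable $s_1$ is $P$. The tree has fewer than $2n$ nodes, and each contributes $O(a2^a)$ variables, constraints and coefficients. □

All sign vectors have the same norm, so the regularizer need not prefer either code. We create a preference by adding a second copy of $\mathcal C_1$:

$$
K:=\Big\{\Big(\frac{u'+u''}2,\ \theta\Big):(u',\theta)\in P,\ (u'',1)\in P\Big\}\subset[-1,1]^n\times[0,1].\tag{9}
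$$

Let $u_i$ be the vector attaining $f_i(g)$. Maximizing $\langle u,g\rangle$ plus a multiple of $\theta$ over $K$ returns, almost surely, either $(u_1,1)$ or $((u_0+u_1)/2,0)$. These two points have almost the same score $\langle u,g\rangle$, but the second has a shorter $u$-part. Using two copies of the system above, $K$ also has a description as in Proposition 3.1(iii).

## 4 Application to Two-Stage Stochastic Linear Programming

### 4.1 The Program to Be Constructed

The first-stage variable will tie the mean of $\theta$ to one additional price. A small shift of the corresponding right-hand side then switches the multiplier between the two points just described. By (5), this switch changes $v_0-v_\beta$. The gradient of $v_0-v_\beta$ is the bias, which must therefore be large somewhere.

**Proposition 4.1 (Amplification by one first-stage variable)** *Let $a\ge2^{18}$, $L\ge1$ and $n=a^L$. Let $\tilde K\subset\mathbb R^{m-1}$ be a polytope whose projection onto the first $n+1$ coordinates is the set $K$ in (9). Let $\psi$ be a regularizer on $\mathbb R^m$, and let*

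$$
0<\beta\le\frac{4^{-L}}{10\Lambda^2\sqrt n}.\tag{10}
$$

*There is an admissible program with one first-stage variable and $h\sim N(\mu,I)$ such that*

$$
\delta\ge\frac{n^{1/4}\beta}{240\cdot23^L}.
$$

*Its set $D$ is obtained from $\tilde K\times[-1,1]$ by permuting and rescaling coordinates.*

*Proof* **Step 1: the program.** Put

$$
t:=4\cdot32^L/\sqrt n,\qquad\kappa:=\sqrt t .
$$

Since $\sqrt n\ge512^L$, we have $\kappa\le1/2$. Write points of $\tilde K$ as $(u,y)$, with $u\in\mathbb R^n$ and $y_1=\theta$. For $\eta>0$ and a sign vector $\varepsilon\in\{-1,1\}^{n+1}$, let $D$ consist of the vectors

$$
\pi=\Big(\varepsilon\circ\Big(\frac u{2\sqrt n},\frac\zeta2\Big),\ \eta y\Big),\qquad(u,y)\in\tilde K,\quad|\zeta|\le1,
$$

where $\circ$ is the coordinatewise product. For small $\eta$ we have $D\subset\mathbb B$ and $w\le\frac12\sqrt n+\frac12+O(\eta)\le\sqrt n$. With a real parameter $\lambda$, take

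$$
X=\mathbb R,\qquad c=-\tfrac12,\qquad T=\frac{\varepsilon_{n+1}}\kappa e_{n+1}-\frac1\eta e_{n+2},\qquad\mu=\lambda\varepsilon_{n+1}e_{n+1}.
$$

Absorbing the signs $\varepsilon$ into the noise, we obtain

$$
\langle\pi,h-Tx\rangle=\frac{\langle u,g'\rangle}{2\sqrt n}+x\theta+\eta\langle y,g''\rangle+\frac\zeta2\Big(\lambda-\frac x\kappa+g_0\Big),\tag{11}
$$

where $(g',g_0,g'')$ is standard Gaussian. The first-stage objective tends to $+\infty$ as $|x|\to\infty$, so the program is admissible.

**Step 2: two nearby right-hand sides.** Let $\beta=0$. The maximization of (11) separates. The optimal $(u,y)$ depends on $x$ but not on $\lambda$, and $\zeta=\operatorname{sign}(\lambda-x/\kappa+g_0)$. The optimality condition $c=T^\top\mathbb E\pi$ reads

$$
\Phi(\lambda-x/\kappa)=\tfrac12+\kappa\big(\mathbb E\theta-\tfrac12\big).\tag{12}
$$

The right side lies within $\kappa/2\le1/4$ of $1/2$, and $\Phi^{-1}$ is 4-Lipschitz on $[1/4,3/4]$. Hence there are numbers $\lambda_\pm$, independent of $\varepsilon$, for which $x=\pm t$ is optimal and $|\lambda_\pm\mp t/\kappa|\le2\kappa$. In particular,

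$$
|\lambda_+-\lambda_-|\le6\kappa.\tag{13}
$$

Let $\pi^0_\pm$ be the corresponding multipliers.

**Step 3: the regularizer distinguishes them.** Set $Z:=(f_1(g')-f_0(g'))/(4\sqrt n)$. By Proposition 3.1(ii), $\mathbb E|Z|\le t/8$, so $\mathbb P(|Z|<t)\ge7/8$. The variable $Z$ has no atoms, because $\mathcal C_0$ and $\mathcal C_1$ are disjoint.

Fix $x=\pm t$ and omit the term with $\eta$ from (11). The optimal $u$ is then almost surely unique. It equals $u_1$ if $Z+x>0$ and $(u_0+u_1)/2$ if $Z+x<0$, where $u_i$ attains $f_i(g')$. By compactness, the optimal $u$ for $\eta>0$ converges almost surely to this vector as $\eta\to0$.

For $\xi\in\mathbb R^{n+1}$, let $\bar\psi(\xi)$ be the average of $\psi(\varepsilon\circ\xi,0)$ over all $\varepsilon$. This function is 1-strongly convex and invariant under sign changes of the coordinates. It thus takes the same value at the two points $(u_i/(2\sqrt n),\frac12)$, $i=0,1$. Their squared distance is at least $4^{-L}$, by Proposition 3.1(i). The value of $\bar\psi$ at their midpoint is therefore smaller by at least $4^{-L}/8$.

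The sign of $\zeta$ does not affect $\bar\psi$. The limiting vectors $u$ for $x=t$ and $x=-t$ agree when $|Z|>t$. When $|Z|<t$, they are $u_1$ and $(u_0+u_1)/2$, respectively. By dominated convergence, the average over $\varepsilon$ of $\mathbb E\psi(\pi^0_+)-\mathbb E\psi(\pi^0_-)$ has a limit of at least $\frac7{64}4^{-L}$ as $\eta\to0$. We can therefore fix a small $\eta$ and a sign vector $\varepsilon$ such that

$$
\mathbb E\psi(\pi^0_+)-\mathbb E\psi(\pi^0_-)\ge4^{-L}/10.\tag{14}
$$

**Step 4: the bias.** Let $F(\lambda):=v_0-v_\beta$ for the program with parameter $\lambda$. By (5), (14) and (10),

$$
F(\lambda_+)-F(\lambda_-)\ge\frac{4^{-L}\beta}{10}-\frac12\Lambda^2\sqrt n\,\beta^2\ge\frac{4^{-L}\beta}{20}.
$$

By Proposition 2.1, $F$ is differentiable, with

$$
F'(\lambda)=\varepsilon_{n+1}\big(\mathbb E\pi^0_{n+1}-\mathbb E\pi^\beta_{n+1}\big).
$$

The mean value theorem and (13) give a value of $\lambda$ for which

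$$
\delta\ge|F'(\lambda)|\ge\frac{4^{-L}\beta}{120\kappa}=\frac{n^{1/4}\beta}{240\,(4\sqrt{32})^L}.
$$

Since $4\sqrt{32}<23$, the proof is complete. □

Translating $x$, and absorbing the translation into $\mu$, makes $x_0$ and $x_\beta$ positive. One may therefore take $X=\mathbb R_+$, as in [1].

One level of coding gives the exact exponent. Many levels give a short description.

**Theorem 4.1 (Lower bound for every regularizer)** *Let $\psi$ be a regularizer on $\mathbb R^m$. In each case below there is an admissible program, depending on $\psi$ and $\beta$, that has one first-stage variable, has $h\sim N(\mu,I)$, and satisfies the stated bound.*

*(i) If $m\ge2^{18}+2$ and $0<\beta\le2^{-15}\Lambda^{-2}$, then, with an absolute constant $\gamma>0$,*

$$
\delta\ge\gamma\min\{m^{1/4}\beta,\ \sqrt\beta/\Lambda\}.
$$

*(ii) For each $\epsilon\in(0,1/4)$ there are constants $\gamma_\epsilon,C_\epsilon>0$, depending only on $\epsilon$, with the following property. If $m\ge C_\epsilon$ and $0<\beta\le m^{-1/2-\epsilon}/(10\Lambda^2)$, then*

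$$
\delta\ge\gamma_\epsilon m^{1/4-\epsilon}\beta ,
$$

*and $W$ has at most $C_\epsilon m$ columns and nonzero entries.*

*Proof* For (i), take $L=1$ and

$$
a=n=\min\{m-2,\ \lfloor(40\Lambda^2\beta)^{-2}\rfloor\}.
$$

Then $n\ge2^{18}$ and (10) holds. Apply Proposition 4.1 to $\tilde K=K\times\{0\}\subset\mathbb R^{m-1}$, and use $n\ge\frac12\min\{m,(40\Lambda^2\beta)^{-2}\}$.

For (ii), fix an integer $a\ge\max\{2^{18},23^{1/\epsilon}\}$. By Section 3, there is a constant $C\ge1$, depending only on $a$, such that $K$ has a lifted description with fewer than $Ca^L$ variables, constraints and nonzero coefficients. Take the largest $L$ with $Ca^L\le m$, so that $m/(aC)<n\le m$. Pad the lifted polytope with zero coordinates to obtain $\tilde K\subset\mathbb R^{m-1}$.

Since $4^L\le23^L\le n^\epsilon$, condition (10) holds, and Proposition 4.1 gives $\delta\ge n^{1/4-\epsilon}\beta/240$. Each inequality describing $D$ is one column of $W$, and each equation is two, so $W$ has the stated size. □

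In (i), once $\beta\le\Lambda^{-2}m^{-1/2}$ as well, the bound is $\gamma m^{1/4}\beta$, with a constant independent of $\psi$. In this range, no change of center, weights or shape of the regularizer improves on the quadratic one by more than an absolute factor.

For the quadratic case, take the largest $\beta$ allowed in (ii). This gives programs of size $O(\beta^{-2})$ with bias at least a constant times $\beta^{1/2+3\epsilon}$, where the constants depend on $\epsilon$.

### 4.2 Sharp Orders in the Quadratic Case

We begin with an example that can be solved by hand. It covers small dimensions and the increase of the variance.

**Example 4.1** Let $0<\beta\le1$, $X=\{0\}$, $D=[0,1]$ and $h\sim N(\mu,1)$. Then $\pi^0$ is the indicator of $\{h>0\}$. The multiplier $\pi^\beta$ agrees with it except on $\{0<h<\beta\}$, where it equals $h/\beta$.

For $\mu=0$, the density of $h$ on that interval is at least $\varphi(1)$. Since $V_0=\frac14$ and $V_\beta\le\mathbb E(\pi^\beta-\frac12)^2$, we get

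$$
\delta\ge\frac{\varphi(1)\beta}2,\qquad\rho^2\ge\frac{\varphi(1)\beta}3,\qquad V_0-V_\beta\ge\mathbb E[\pi^\beta(1-\pi^\beta)]\ge\frac{\varphi(1)\beta}6 .
$$

For $\mu=4$, compare $1-\pi^\beta$ with $1-\pi^0$. The second moment rises by at least $\varphi(4)\beta/3$. The mean rises by at most $\varphi(3)\beta/2$, and both means are at most $\Phi(-3)$. Thus

$$
V_\beta-V_0\ge\big(\varphi(4)/3-\varphi(3)\Phi(-3)\big)\beta\ge3\cdot10^{-5}\beta .
$$

Replacing $D$ by $D\times\{0\}$ gives the same bounds in every dimension.

**Theorem 4.2 (Worst-case bias, error and variance)** *In the quadratic case, all relations in (1) hold for every $m\ge1$ and $0<\beta\le1$. The suprema are over admissible programs with $m$ recourse equations. The same orders hold if the suprema are restricted to $h\sim N(\mu,I)$ and at most one first-stage variable.*

*Proof* The upper bounds follow from Theorem 2.1, together with $w\le\sqrt m$, $\rho^2\le4$ and $V_0\le1$.

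Put $\nu:=\min\{m,\beta^{-2}\}$. The orders claimed in the first two lines of (1) are $\nu^{1/4}\beta$ and $\nu^{1/2}\beta$. Example 4.1 proves the third line. It also proves the first two when $\nu$ is below any fixed absolute constant. We may thus assume that $\nu$ is large. Theorem 4.1(i) then gives the first line.

For the second line, use Proposition 3.1 with $L=1$ and $a=n=m-1\ge64$. With a real parameter $s$, take

$$
X=\{0\},\qquad D=\Big\{\Big(\frac u{2\sqrt n},\frac\theta{\sqrt n}\Big):(u,\theta)\in P\Big\},\qquad h=g+s\sqrt n\,e_m .
$$

Let $b_i$ be the best vertex of $D$ with $\theta=i$, and let $\bar b=(b_0+b_1)/2$. Then $\pi^0\in\{b_0,b_1\}$, so $\|\pi^0\|^2\ge1/4$. By Proposition 3.1(i), $\|\bar b\|^2\le\frac3{16}+\frac1{256}$.

Set $Y:=\langle b_1-b_0,h\rangle$. Comparing the regularized objective at $\pi^\beta$ and at $\bar b$ gives

$$
\|\pi^\beta\|^2\le\|\bar b\|^2+\tfrac2\beta\langle\pi^0-\bar b,h\rangle=\|\bar b\|^2+|Y|/\beta .
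$$

On the event $\mathcal E:=\{|Y|\le\beta/64\}$, it follows that

$$
\|\pi^0\|^2-\|\pi^\beta\|^2\ge\tfrac1{32},\qquad\|\pi^0-\pi^\beta\|\ge\tfrac1{64}.
$$

The variable $Y-s$ does not depend on $s$, and $\mathbb E|Y-s|\le33/\sqrt n$ by Proposition 3.1(ii). Hence $|Y-s|\le r:=66/\sqrt n$ with probability at least $1/2$. Averaging over $s\in[-r-\beta,r+\beta]$ yields a value of $s$ with

$$
\mathbb P(\mathcal E)\ge\frac{\beta}{128(r+\beta)} .
$$

This is at least an absolute constant times $\nu^{1/2}\beta$, which proves the lower bound for $\rho^2$.

Since $X$ is a single point, we have $\|\pi^\beta\|\le\|\pi^0\|$ almost surely, and $\delta\le\beta/5$ by Theorem 2.1. Therefore

$$
V_0-V_\beta\ge\mathbb E\big[\|\pi^0\|^2-\|\pi^\beta\|^2\big]-2\delta\ge\frac{\mathbb P(\mathcal E)}{32}-\frac{2\beta}5 .
$$

For large $\nu$, this too is at least an absolute constant times $\nu^{1/2}\beta$. □

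### 4.3 Sampled Programs

Computations use finitely many scenarios. The next result shows that the bias persists as their number grows.

**Corollary 4.1 (Large samples)** *Fix an admissible program, a regularizer and $\beta\ge0$. Replace the law of $h$ by the empirical measure of $S$ independent draws. Almost surely, the scenario average of any dual solution of the sampled program converges to $\mathbb E\pi^\beta$ as $S\to\infty$.*

*Proof* Let $v_\beta^S(u)$ be the sampled optimal value when $u$ is added to every right-hand side. For convex problems with a finite integrable objective and a nonempty bounded solution set, sampled optimal values converge almost surely to the true one [11, Theorem 5.4]. Hence $v_\beta^S(u)\to v_\beta(u)$ almost surely, simultaneously for $u=0$ and all $u=\pm e_i/k$ with $k\in\mathbb N$.

The average $\bar\pi^S$ of a dual solution satisfies $\langle\bar\pi^S,u\rangle\le v_\beta^S(u)-v_\beta^S(0)$, by weak duality. Let $S\to\infty$ and then $k\to\infty$. Since $\nabla v_\beta(0)=\mathbb E\pi^\beta$, the claim follows. □

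Thus the lower bounds of Theorem 4.1 hold, with halved constants, for sufficiently large samples from those programs. They hold whichever multiplier is selected at $\beta=0$. We do not estimate the sample size needed.

## Conclusions

For normalized programs with a Gaussian component in the right-hand side and $0<\beta\le1$, the worst-case price bias of quadratic stabilization has order $\min\{m^{1/4}\beta,\beta^{1/2}\}$. The best exponent of $\beta$ valid in all dimensions is therefore $1/2$. The variance across scenarios can rise by at most $\beta$, while it can fall by order $\min\{\sqrt m\,\beta,1\}$.

The growth of the bias with the dimension comes from reoptimizing the first stage. If the decision is computed without regularization and only the pricing step is stabilized, the bias is at most $\beta/5$. Those prices, however, need not satisfy the first-stage optimality condition.

Our examples are worst cases. They are large and badly scaled, the constants have not been optimized, and regularizers adapted to the data of the program are not covered. We do not know whether programs of polynomial size attain $m^{1/4}$ without the loss $m^{-\epsilon}$.
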